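# Feasible directions and gradient descent can converge to saddle points in spite of random perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $C^2$ functions, a random linear perturbation of the objective and a random starting point keep small-step gradient descent away from stationary points that are not local minimizers. We show that this fails when only the continuity of the Hessian is given up. For any countable set of step sizes in $(0,1)$ we construct a coercive, everywhere twice differentiable function on $\mathbb R^6$ with Hessian bounded by $1$. For each of these step sizes and almost every linear perturbation, gradient descent converges to a nondegenerate saddle point from a set of starting points of positive measure. We also construct a program in $\mathbb R^7$ with infinitely many quadratic constraints on which the method of feasible directions fails in the same way, for a set of linear objectives of positive measure.

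## 1. Problem statement and typical stationary points

We study the program

$$\text{(P)}\qquad \min\{F(x)\mid x\in\mathbb R^n,\ f_t(x)\le 0\ \ \forall t\in T\},$$

where $T$ is a compact metric space. Its admissible set is denoted by $S$. In [1], $F$ and $f_t$ are replaced near $x\in S$ by first-order approximants $\Phi(x,\xi)$ and $\varphi_t(x,\xi)$ that are convex in $\xi$. For fixed $\alpha,\beta>0$ the following steps are repeated:

(1) $\xi^k$ minimizes $H^k(\xi)=\max\{\Phi(x^k,\xi)-F(x^k),\ \varphi_t(x^k,\xi)\ (f_t(x^k)\ge-\alpha)\}$ over $|\xi-x^k|\le\beta$;

(2) $x^{k+1}$ minimizes $F$ on $[x^k,\xi^k]\cap S$.

Under the continuity assumptions of [1], every cluster point $\hat x$ is *stationary*: no $\xi$ satisfies $\Phi(\hat x,\xi)<F(\hat x)$ together with $\varphi_t(\hat x,\xi)<0$ for all active $t$. Without convexity, $\hat x$ need not be a local solution. We ask whether it is one at least for almost every linear perturbation of $F$ and almost every $x^0$.

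In the simplest case there are no constraints, and $F=g-\langle v,\cdot\rangle$ with $\nabla g$ Lipschitz continuous with constant $L$. Let $0<\eta<1/L$, let $\Phi$ be the linearization of $F$ plus $|\xi-x|^2/2\eta$, and omit the bound $\beta$. Then $F$ decreases along $[x^k,\xi^k]$, and (1), (2) become

$$x^{k+1}=x^k-\eta\,(\nabla g(x^k)-v).\tag{3}$$

We call $z$ a *nondegenerate saddle point* if $\nabla g(z)=v$ and $\nabla^2g(z)$ exists, is nonsingular and has eigenvalues of both signs. The positive side of the question rests on familiar arguments; compare [2], [3].

**Theorem 1.** Let $\nabla g$ have Lipschitz constant $L$, and let $0<\eta<1/L$.

a) For almost every $v$, the Hessian exists and is nonsingular at every solution of $\nabla g(z)=v$.

b) Suppose also that $\nabla g$ is strictly differentiable almost everywhere, as it is when $g$ is $C^2$ off a closed null set. Then for almost every $v$, the points $x^0$ from which (3) converges to a non-minimizer (a point that is not a local minimizer of $F$) form a null set.

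*Proof.* a) By Rademacher's theorem and the area formula, $\nabla g$ maps the set where its derivative is missing or singular onto a null set.

b) We also exclude the image under $\nabla g$ of the null set in the hypothesis. For the remaining $v$ the stationary points are isolated, hence countable. Let $z$ be one that is not a local minimizer. The matrix $I-\eta\nabla^2g(z)$ expands a subspace $E\ne\{0\}$ by at least $1+a>1$, and has norm at most $1$ on $E^\perp$. On a small closed ball about $z$, the iteration map differs from its linearization by a map with Lipschitz constant $a/4$.

Let $d$ be the difference of two orbits that stay in this ball. The inequality $|d_{E^\perp}|\le|d_E|$ is preserved by each step, and while it holds $|d_E|$ grows by a factor of at least $1+a/2$. So the points whose orbits stay in the ball meet each translate of $E$ at most once, and they form a null set. Its preimages are null because the iteration map is bi-Lipschitz. q.e.d.

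Part a) needs no extra hypothesis, and one might expect the same of part b). We show that this is false. For twice differentiable $g$ with bounded Hessian, and with the step size fixed in advance, the conclusion of b) can fail for almost every $v$ (theorem 2). For quadratic constraints indexed by a ball, the scheme (1), (2) can fail for a set of linear objectives of positive measure (theorem 3).

Below, $C$ denotes absolute constants.

## 2. Auxiliary constructions

**Lemma 1.** Let $\kappa>0$. Consider the maps $X\mapsto DX+I$ on real $3\times3$ matrices, where $D$ is symmetric with eigenvalues in $[e^{-\kappa},e^\kappa]$. Every map $X\mapsto MX+N$ with $\det M>0$ is a finite composition of such maps.

*Proof.* Call such compositions attainable. Every real matrix with positive determinant is a product of symmetric positive definite matrices [4], and each of these is a power of an allowed $D$. Hence every $M$ with $\det M>0$ is the linear part of some attainable map.

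Take $D=p^{-1}I$, then $k$ times $D=I$, then $D=pI$, with $p\in[e^{-\kappa},e^\kappa]$. This gives the translation by $(p(k+1)+1)I$. Thus the translation by $yI$ is attainable for all large real $y$. Placed between fixed attainable maps with linear parts $M^{-1}$ and $M$, it becomes the translation by $yM+N_M$, where $N_M$ does not depend on $y$.

Let $M$ run through the twelve products of a cyclic permutation matrix and a diagonal sign matrix of determinant $1$. These matrices span all $3\times3$ matrices, and their sum is zero. So every matrix equals $\sum_M(y_MM+N_M)$ with all $y_M$ as large as we like. Hence all translations are attainable, and the lemma follows. q.e.d.

We denote the coordinates of $\mathbb R^3$ by $(c,y,w)$ and put

$$\Theta=\operatorname{diag}(\theta,\theta^{-1},\theta^{9}),\qquad 0<\theta<1.$$

The map $x\mapsto z+\Theta(x-z)$ repels along the $y$-axis. The next lemma permutes the axes of the deviation $x-z$ by means of potentials that do not depend on $z$.

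**Lemma 2.** For each $\ell\in(0,1)$ there exist $K$ and $\theta$, with $\|\Theta-I\|\le\ell$, having the following property. For every $\delta\in(0,\frac14]$ there are an integer $m\le K\log(1/\delta)$, a matrix $M$, and $\mathbb Z^3$-periodic $C^\infty$ functions $V_0,\dots,V_{m-1}$ such that:

(i) the $V_i$ and their first and second derivatives are bounded by $\ell$;

(ii) $Me_y=\mu e_c$, $Me_c=\mu'e_w$ and $Me_w=\nu e_y$, with $\mu,\mu',\nu\in[2^{-m},2^m]$;

(iii) if every coordinate of $z$ has distance at least $\delta$ from $\mathbb Z+\frac12$, and $|e|\le2^{-m}\delta/4$, then the sequence

$$x_0=z+e,\qquad x_{i+1}=z+\Theta(x_i-z)+\nabla V_i(x_i)$$

satisfies $|x_i-z|\le2$ for all $i$, and $x_m=z+Me$.

*Proof.* By periodicity we may assume $z\in[-\frac12+\delta,\frac12-\delta]^3$. We shall choose symmetric matrices $D_i$ with eigenvalues in $[\frac12,2]$, and arrange that $\nabla V_i(x_i)=(D_i-\Theta)x_i$. Then

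$$x_i=A_iz+M_ie,\qquad A_{i+1}=D_iA_i+I-\Theta,\qquad M_{i+1}=D_iM_i,\qquad A_0=M_0=I,$$

and $|M_ie|\le\delta/4$. We need $A_m=I$. Let $\kappa$ be a small absolute multiple of $\ell$. The sequence $D_i$ has three parts, and we begin with the middle one.

— Let $\Pi$ be the permutation $e_y\to e_c\to e_w\to e_y$, and let $N_*=\kappa^{-1}\operatorname{diag}(1,-1,1)$. Lemma 1 gives matrices $D_i$ with product $\Pi$ for which the recursion $N_{i+1}=D_iN_i+I$ leads from $N_*$ back to $N_*$. They do not depend on $\theta$.

Choose $\theta$ so near $1$ that $\|I-\Theta\|\le\kappa$ and all $\|N_i(I-\Theta)\|\le\frac18$. In this part $A_i=N_i(I-\Theta)$, so $|x_i|\le\frac14$. To obtain $V_i$, multiply $\frac12\langle(D_i-\Theta)x,x\rangle$ by a fixed cutoff that equals $1$ for $|x|\le\frac14$ and $0$ for $|x|\ge\frac25$, and extend periodically. Then (i) holds with the bound $C\kappa$.

— The first part leads from $I$ to $N_*(I-\Theta)$ through diagonal matrices, and the last part retraces the same path. Consider one coordinate. Let $\lambda$ be its entry of $\Theta$ and $h=1-\lambda$. Its target value is $a_*=|h|/\kappa\le\frac18$. Put

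$$a_0=1,\qquad a_{i+1}=\max\{a_*,\ a_i-\tfrac\kappa2a_i(1-a_i+\delta)\}.$$

While $a_i\ge\frac12$, the number $1-a_i+\delta$ grows by a factor of at least $1+\kappa/4$. Afterwards $a_i$ decreases geometrically until it equals $a_*$. So all three coordinates reach their targets within $O(\log(1/\delta))$ steps.

A step from $a$ to a neighbouring term $a'$, in either direction, satisfies $|a'-a|\le\kappa a(1-a+\delta)$. It requires the diagonal entry $d=(a'-h)/a$ of $D_i$, for which

$$|d-\lambda|=\Big|\frac{a'-a}{a}-\frac{h(1-a)}{a}\Big|\le2\kappa(1-a+\delta).$$

The corresponding coordinate $u$ of $x_i$ satisfies

$$|u|\le a(\tfrac12-\delta)+\tfrac\delta4\le\tfrac12-\tfrac14(1-a+\delta).$$

Take an even smooth cutoff $\chi$ that equals $1$ on this range, vanishes near $\pm\frac12$, and has $|\chi'|\le C/(1-a+\delta)$. The primitive of $(d-\lambda)u\chi(u)$ vanishing at $0$ extends to a smooth $1$-periodic function. This function and its first two derivatives are bounded by $C\kappa$. Let $V_i$ be the sum of these functions over the three coordinates.

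Now $A_m=I$, and every $x_i$ lies in $[-\frac12,\frac12]^3$. The matrix $M=M_m$ is $\Pi$ multiplied on both sides by positive diagonal matrices, which gives (ii). q.e.d.

The next lemma steers every point of the line into a thin set at each of $n$ consecutive times.

**Lemma 3.** Let $n\ge1$ and $R\ge2$ be integers. There is a $1$-periodic function $a$, constant on each interval $[l,l+1)R^{-n}$ with $l\in\mathbb Z$, such that $|a|\le\theta^{-n}$ and the following holds. For $0\le i<n$, the $R^{-n}$-neighbourhood of the periodic set

$$Y_i=\{u+\theta^ia(u)\mid u\in\mathbb R\}$$

has measure at most $4\theta^{-n}/R$ per period.

*Proof.* Put $[u]_l=R^{-l}\lfloor R^lu\rfloor$, $d_l=[u]_{l+1}-[u]_l$ and $a(u)=-\sum_{l=0}^{n-1}\theta^{-l}d_l$. Then

$$u+\theta^ia(u)=[u]_0+\sum_{l=0}^{n-1}(1-\theta^{i-l})d_l+(u-[u]_n).$$

The term $l=i$ vanishes. The terms before it take at most $R^i$ values modulo $1$. The terms after it have a sum of modulus at most $\theta^{-n}R^{-i-1}$. So the measure in question is at most $2R^i(\theta^{-n}R^{-i-1}+R^{-n})\le4\theta^{-n}/R$. q.e.d.

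## 3. A recursion attracted by its saddle points

Let $\Lambda=\operatorname{diag}(\Theta,\Theta)$, acting on $\mathbb R^6$.

**Lemma 4.** For each $\ell\in(0,1)$ there exist

- a number $\theta$ with $\|\Lambda-I\|\le\ell$,
- an everywhere twice differentiable function $W:\mathbb R^6\to\mathbb R$ with compact support and $\|\nabla^2W\|\le\ell$,
- a Borel set $\mathcal B\subset\mathbb R^6\times[0,1]^6$ of positive measure,

such that for $(x^0,z)\in\mathcal B$ we have $\nabla W(z)=0$ and $\nabla^2W(z)=0$, and the sequence

$$x^{k+1}=z+\Lambda(x^k-z)+\nabla W(x^k)\tag{4}$$

satisfies $|x^k-z|\le\theta^k$.

The plan is to permute the axes from time to time by lemma 2. Each component of an error then spends about equal times under the factors $\theta$, $\theta^{-1}$ and $\theta^9$, and so decays. The potentials that do this must be confined to thin sets, because the Hessian of $W$ is to vanish at $z$. Lemma 3 leads the orbit into these sets.

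Lemma 3 requires a deviation that depends on $z$ with a very large Lipschitz constant. We create it at a tiny amplitude, let the $y$-axis amplify it, and then move it to the $c$-axis. The two copies of $\mathbb R^3$ do this work for each other in turn.

*Proof.* It suffices to obtain $\|\nabla^2W\|\le C\ell$. Take $\theta$ from lemma 2.

— *Parameters.* Put $\delta_j=j^{-4}$. Let $m_j,V_{j,i},M_j,\mu_j,\nu_j$ be given by lemma 2 for $\delta_j$. Put $n_j=m_j+1$ and $R_j=\lceil\theta^{-n_j}/\delta_j\rceil$, and let $a_j$ be given by lemma 3 for $n_j$ and $R_j$. Define

$$\rho_j=\theta^{2j^2},\quad r_j=\rho_jR_j^{-n_j},\quad\sigma_j=\frac{r_j}6,\quad s_j=\frac{\sigma_j}j,\quad B_j=\frac{\rho_j\theta^{-n_j}}{1-\theta},\quad\gamma_j=\theta^{2j}.$$

We write $\approx$ and $\lesssim$ for equality and inequality up to factors $\exp(O(\log^2j))$, with constants depending only on $\ell$. Since $n_j=O(\log j)$,

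$$r_j\approx\sigma_j\approx s_j\approx B_j\approx\rho_j,\qquad\rho_{j+1}\approx\gamma_j^2\rho_j.\tag{5}$$

Any positive power of $\gamma_j$ outweighs such factors. Hence the inequalities between parameters used below hold for all $j\ge J-2$, once $J$ is large enough. We fix such a $J$ and let time start at $k=J^2$.

With shifts $b_j\in[0,B_j]$, to be chosen later, put

$$p_j(u)=\rho_ja_j(u/\rho_j)+b_j,\qquad L_k^j(u)=\sum_{\substack{J\le i\le j\\ i\equiv j\ (\mathrm{mod}\ 2)}}\theta^{k-i^2}p_i(u).$$

Then $|p_j|\le2B_j$. Let $Z$ consist of those $u\in[0,1]$ which satisfy, for all $j\ge J$,

$$\operatorname{dist}(u,r_j\mathbb Z)\ge\delta_jr_j,\qquad\operatorname{dist}(u,s_j(\mathbb Z+\tfrac12))\ge\delta_js_j.$$

Its measure is at least $1-C\sum_{j\ge J}\delta_j>0$. For $u,u'\in Z$ and $k\ge(j+1)^2$ we have

$$|u+L_k^j(u)-u'-L_k^j(u')|<\delta_jr_j\ \Longrightarrow\ L_k^j(u)=L_k^j(u').\tag{6}$$

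To see this, note that for each $i\ge J$ either $p_i(u)=p_i(u')$ or $|u-u'|\ge2\delta_ir_i$. Therefore

$$|L_k^j(u)-L_k^j(u')|\le|u-u'|\sum_{i\ge J}\frac{2\gamma_iB_i}{\delta_ir_i}\le\tfrac12|u-u'|.$$

The hypothesis of (6) then gives $|u-u'|<2\delta_jr_j\le2\delta_ir_i$ for $J\le i\le j$. So all the $p_i$ concerned agree at $u$ and $u'$.

— *The prescribed motion.* A point of $\mathbb R^6$ consists of two blocks with coordinates $(c,y,w)$. We call $c$ the *clock* of its block. "Block $j$" means the first block for odd $j$ and the second for even $j$. In a formula about one block, $x^k$ and $z$ denote their parts in that block.

*Stage* $j\ge J$ consists of the *control times* $j^2\le k<j^2+n_j$, and it acts on block $j+1$. Put

$$\tau_j=\mu_j^{-1}\theta^{j^2+n_j-(j+1)^2}\approx\gamma_j^{-1},\qquad\omega_j=\nu_j^{-1}\tau_{j+2}\,\theta^{(j+2)^2+1-j^2-n_j}\approx\gamma_j.$$

For $z\in Z^6$ we prescribe the motion $x^{k+1}=z+\Lambda(x^k-z)+d^k$. Here $d^k=0$ unless $k$ is a control time. In stage $j$ the vector $d^k$ lies in block $j+1$ and equals

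$$d^k=\begin{cases}\omega_jp_{j+3}(z_c)\,e_w,&k=j^2,\\[2pt] s_j\nabla V_{j,i}\big((x^k-L_k^{j-1}(z_c)e_c)/s_j\big),&k=j^2+1+i,\ \ 0\le i<m_j.\end{cases}\tag{7}$$

Consider one block, and leave out the times $i^2<k<i^2+n_i$ of the stages $i$ that act on it. For any other time $k$, let $j$ be the first stage acting on this block with $j^2\ge k$. We claim that

$$x^k-z=L_k^{j-1}(z_c)\,e_c+\tau_j\theta^{j^2+1-k}p_{j+1}(z_c)\,e_y+\varepsilon^k.\tag{8}$$

The error $\varepsilon^k$ is defined as follows. It is multiplied by $M_j\Theta$ across each stage $j$ acting on the block, and by $\Theta$ at every other step. It depends neither on $z$ nor on the shifts. At $k=J^2$ we take (8), in both blocks, as the definition of the starting point.

From time $j^2$ to time $(j+2)^2$ the error is multiplied by $\Theta^{4j+4-n_j}M_j\Theta$. Three such factors in succession carry each axis through all three positions. Their product is therefore diagonal with entries $\approx\theta^{36j}$, and they occupy $12j+36$ steps. Hence $|\varepsilon^k|\le\mathrm{const}\cdot\theta^{3k-o(k)}|\varepsilon^{J^2}|$. So there is a ball $\mathcal E$ about $0$ in $\mathbb R^6$ such that $\varepsilon^{J^2}\in\mathcal E$ implies

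$$|\varepsilon^k|\le\rho_{j+4}\qquad\text{for }j^2\le k<(j+1)^2.\tag{9}$$

We now verify (8). It is clearly preserved by steps that do not act on the block. Suppose it holds at $k=j^2$. One step later,

$$x^k-z-L_k^{j-1}(z_c)e_c=\tau_jp_{j+1}(z_c)e_y+\omega_jp_{j+3}(z_c)e_w+\Theta\varepsilon^{j^2}.$$

By (5) and (9) this vector has norm $\lesssim\gamma_js_j$, hence at most $2^{-m_j}\delta_js_j/4$. Since $L_{k+1}^{j-1}=\theta L_k^{j-1}$, lemma 2 applies to the points $(x^k-L_k^{j-1}(z_c)e_c)/s_j$, with $z/s_j$ in place of $z$. By the end of the stage the vector has been multiplied by $M_j$. By the definitions of $\tau_j$ and $\omega_j$, the result is (8) with $j+2$ in place of $j$.

Lemma 2 and (9) also show that during stage $j$, in block $j+1$,

$$|x_c^k-z_c-L_k^{j-1}(z_c)|\le2s_j.\tag{10}$$

The terms $L_k$ are bounded by $\theta^k\sum_{i\ge J}2\theta^{-i^2}B_i$. For $j^2\le k<(j+1)^2$, all other contributions to $x^k-z$ are bounded by $C\rho_j$. For large $J$ this gives

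$$|x^k-z|\le\theta^k\qquad(k\ge J^2).\tag{11}$$

— *Choice of the shifts.* For a control time $k$ of stage $j$ put $\sigma(k)=\sigma_j$ and

$$G_k=\{u+L_k^j(u)\mid u\in Z\},\qquad\Gamma_k=\{x\in\mathbb R^6\mid\text{the clock of block }j\text{ lies in }G_k\}.$$

By (8) and (9), $\operatorname{dist}(x^k,\Gamma_k)\le\sigma(k)$. The sets $G_k$ are thin:

(12) In every interval of length at least $\rho_j$, the $6\sigma_j$-neighbourhood of $G_k$ has relative measure at most $8\delta_j$.

Indeed, take an interval of length $\rho_j$, and consider the $u\in Z$ for which $u+L_k^j(u)$ lies within $6\sigma_j$ of it. Their values $u+L_k^{j-2}(u)$ differ by at most $\rho_j+12\sigma_j+4B_j<\delta_{j-2}r_{j-2}$. By (6), $L_k^{j-2}(u)$ is the same for all of them. So the relevant part of $G_k$ lies in one translate of $\rho_jY_{k-j^2}$, and lemma 3 gives relative measure at most $4\delta_j$. Covering a longer interval by such intervals proves (12).

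Call $(z,\varepsilon^{J^2})\in Z^6\times\mathcal E$ *good* if for every control time $k$

$$\operatorname{dist}(z,\Gamma_k)\ge6\sigma(k),\qquad\operatorname{dist}(x^l,\Gamma_k)\ge5\sigma(k).\tag{13}$$

The second inequality is required for all $l>k$ and for all $l$ that are not control times.

Choose the $b_j$ independently and uniformly in $[0,B_j]$. Fix $(z,\varepsilon^{J^2})$, a control time $k$ of stage $j$, and all shifts except $b_j$. For $l\ge3j^2$ we have $\theta^l\le\sigma_j$, so by (11) the second inequality in (13) follows from the first.

For each remaining $l$, the clock of block $j$ at time $l$ lies within $\sigma_j$ of an affine function of $b_j$ with slope $0$ or $\theta^{l-j^2}$. This follows from (8) whenever (8) applies. Otherwise $l$ is a control time of a stage acting on block $j$. Then $l>k$, that stage is later than stage $j$, and (10) applies.

The set $G_k$ depends on $b_j$ only through the translation $\theta^{k-j^2}b_j$. Since $l\ne k$, the two slopes differ by at least $\theta^{n_j}(1-\theta)=\rho_j/B_j$. The position of the affine function relative to $G_k$ is therefore uniformly distributed over an interval of length at least $\rho_j$. By (12), the inequality for $l$ fails with probability at most $8\delta_j$. The same argument, with slope $0$, applies to the inequality for $z$.

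The probability that the pair is not good is thus at most

$$\sum_{j\ge J}8\,n_j(3j^2+1)\,\delta_j<\tfrac12.$$

By Fubini's theorem we can fix the shifts so that the good pairs have positive measure.

— *Definition of $W$.* Let $k$ be a control time of stage $j$, and let $(c,y,w)$ now denote block $j+1$. Put $E_k=\{u+L_k^{j-1}(u)\mid u\in Z\}$. If $|c-u-L_k^{j-1}(u)|<\delta_{j-1}r_{j-1}/2$ for some $u\in Z$, set $\hat L_k(c)=L_k^{j-1}(u)$. By (6) this defines a locally constant function near $E_k$. On its domain we put

$$U_k=\begin{cases}\omega_j\,\tilde p\,(c-\hat L_k(c))\,\tilde q(w),&k=j^2,\\[2pt] s_j^2\,V_{j,i}\big((c-\hat L_k(c),y,w)/s_j\big),&k=j^2+1+i.\end{cases}$$

Here, with $r=r_{j+3}$ and $\delta=\delta_{j+3}$, the functions $\tilde p$ and $\tilde q$ are the mollifications at radius $\delta r/2$ of $p_{j+3}$ and of $w-r\lfloor w/r\rfloor$. Within $\delta r/2$ of any $u\in Z$ we have $\tilde p=p_{j+3}(u)$ and $\tilde q'=1$. Hence (7)–(10) give

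$$\nabla U_k(x^k)=d^k.\tag{14}$$

Moreover $\|\nabla^iU_k\|\le\ell s_j^{2-i}$ for $i=0,1,2$. For $k>j^2$ this is lemma 2(i). For $k=j^2$ the left side is at most $C\omega_jB_{j+3}\,r(\delta r)^{-i}\lesssim\gamma_jr^{2-i}$, which is smaller than required.

Let $\Omega_k$ be the set of $x\in[-1,2]^6$ satisfying

$$\operatorname{dist}(x,\Gamma_k)\le\sigma(k),\qquad\operatorname{dist}(c,E_k)\le\sigma(k),\qquad\operatorname{dist}(x,\Gamma_{k'})\ge5\sigma(k')$$

for all control times $k'<k$. Take a smooth cutoff $\chi_k$ that equals $1$ near $\Omega_k$, is supported within distance $\sigma(k)$ of $\Omega_k$, and has $\|\nabla^i\chi_k\|\le C\sigma(k)^{-i}$ for $i\le2$. Its support lies in the domain of $U_k$, because $2\sigma_j<\delta_{j-1}r_{j-1}/2$. Put

$$W_k=\chi_kU_k,\qquad W=\sum_kW_k.$$

Then $\|\nabla^iW_k\|\le C\ell s_j^{2-i}$ for $i\le2$, and

$$\operatorname{dist}(\cdot,\Gamma_k)\le2\sigma(k)\ \text{ on }\operatorname{supp}W_k,\qquad\operatorname{dist}(\cdot,\Gamma_k)\ge4\sigma(k)\ \text{ on }\operatorname{supp}W_{k'}\ \ (k'>k).\tag{15}$$

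The supports are therefore disjoint, and the series converges in $C^1$. To examine the second derivative at a point $x$ we distinguish two cases.

If $\operatorname{dist}(x,\Gamma_k)<3\sigma(k)$ for some $k$, then by (15) the sum is finite near $x$. So $W$ is smooth there, and $\|\nabla^2W(x)\|\le C\ell$.

Otherwise $x$ has distance at least $\sigma(k)$ from $\operatorname{supp}W_k$ for every $k$. Then $\nabla W(x)=0$. For $x'$ in a support belonging to stage $j$,

$$|\nabla W(x')|\le C\ell s_j\le C\ell\,|x'-x|/j.$$

Only large $j$ occur as $x'\to x$, and $\nabla W$ vanishes off the supports. Hence $\nabla^2W(x)$ exists and is $0$.

— *Conclusion.* Let $(z,\varepsilon^{J^2})$ be good. At a control time $k$ we have $x^k\in\Omega_k$, by (8)–(11) and (13). So $\nabla W(x^k)=d^k$, by (14) and (15). At every other time, (13) puts $x^k$ into the second case above, and $\nabla W(x^k)=0=d^k$. The point $z$ also belongs to the second case.

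Thus the prescribed motion satisfies (4). The map $(z,\varepsilon^{J^2})\mapsto(z,x^{J^2})$ is a Borel translation in each fibre, so it preserves measure. Renumbering the times and using (11) completes the proof. q.e.d.

## 4. Convergence to saddle points

**Theorem 2.** Let $\mathcal H\subset(0,1)$ be countable. There are $c_0>0$ and an everywhere twice differentiable function $g:\mathbb R^6\to\mathbb R$, with $\|\nabla^2g\|\le1$ and $g(x)\ge c_0|x|^2$, having the following property. For every $\eta\in\mathcal H$ and almost every $v\in\mathbb R^6$, the sequence (3) converges linearly to a nondegenerate saddle point for a set of starting points of positive Lebesgue measure.

*Proof.* Let $c>0$ be a small absolute constant. For $\eta\in\mathcal H$ apply lemma 4 with $\ell=c\eta/2$, and put

$$g_\eta(x)=\eta^{-1}\big(\tfrac12\langle(I-\Lambda)x,x\rangle-W(x)\big).$$

Then $\|\nabla^2g_\eta\|\le c$. For $g_\eta$ and $v=\eta^{-1}(I-\Lambda)z$, the recursion (3) is (4). For $(x^0,z)\in\mathcal B$, the Hessian at the limit is $\eta^{-1}(I-\Lambda)$, which has four positive and two negative eigenvalues.

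By Fubini's theorem, the assertion holds for $g_\eta$ and all $v$ in a set $\mathcal V_\eta$ of positive measure, with orbits in $[-1,2]^6$. By the Lebesgue density theorem, $\mathcal V_\eta+\mathbb Q^6$ has full measure.

Enumerate the pairs $(\eta_i,q_i)\in\mathcal H\times\mathbb Q^6$. Choose points $\zeta_i$ with $|\zeta_{i+1}|\ge4|\zeta_i|$, and put

$$h_i(x)=c|\zeta_i|^2+g_{\eta_i}(x-\zeta_i)+\langle q_i,x-\zeta_i\rangle.$$

If $|\zeta_i|$ is large enough, then on the ball $|x-\zeta_i|\le|\zeta_i|/2$ we have $h_i(x)\ge c|x|^2/5$. On the same ball, the derivative of order $l\le2$ of $h_i-c|\cdot|^2$ is bounded by $Cc|\zeta_i|^{2-l}$.

Let $\chi_i$ be a rescaled copy of a fixed cutoff with values in $[0,1]$, supported in this ball and equal to $1$ on the concentric ball of half the radius. The balls are disjoint. For small $c$ the function

$$g=c|\cdot|^2+\sum_i\chi_i\,(h_i-c|\cdot|^2)$$

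satisfies the stated bounds. It equals $h_i$ near $\zeta_i+[-1,2]^6$. Hence the assertion holds for $\eta_i$ and every $v\in\mathcal V_{\eta_i}+q_i$. q.e.d.

The theorem carries over to proximal steps. Let $0<\lambda<1$ and $0<a\le1$, with $a\lambda\in\mathcal H$. Put $\psi=\frac12|\cdot|^2-\lambda g$ and $\tilde g=(\psi^*-\frac12|\cdot|^2)/\lambda$, where $\psi^*$ is the convex conjugate. Then $\tilde g$ is twice differentiable with bounded Hessian.

The proximal map of $\lambda(\tilde g-\langle v,\cdot\rangle)$ is $x\mapsto\nabla\psi(x+\lambda v)$. Under the damped iteration $x^{k+1}=(1-a)x^k+a\operatorname{prox}(x^k)$, the points $x^k+\lambda v$ therefore obey (3) with $\eta=a\lambda$. At corresponding points, $\nabla^2\tilde g=\nabla^2g\,(I-\lambda\nabla^2g)^{-1}$ has the same signature as $\nabla^2g$. So the conclusion of theorem 2 holds for this iteration and $\tilde g$.

We return to (P). We use linear approximants, as in the method of Topkis and Veinott [5].

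**Theorem 3.** Let $\alpha,\beta,\epsilon>0$. There are a closed ball $T\subset\mathbb R^6$ and a twice differentiable function $\psi$, with $\frac12I\le\nabla^2\psi\le\frac32I$, such that the program in the variables $x=(u,h)\in\mathbb R^6\times\mathbb R$ given by

$$F(x)=h-\langle v,u\rangle,\qquad f_t(x)=\langle t,u\rangle-\psi(t)-\tfrac12|u|^2-h\quad(t\in T)$$

has the following property. There are cubes $\mathcal V\subset\mathbb R^6$ and $\mathcal X\subset S$ such that, for $(v,x^0)$ uniformly distributed in $\mathcal V\times\mathcal X$, the scheme (1), (2) with linear approximants converges with probability at least $1-\epsilon$ to a stationary point that is not a local solution. Exactly one constraint is active at this point, its gradient is nonzero, and its multiplier is $1$.

*Proof.* Apply lemma 4 with $\ell=\frac14$. Put $\psi(t)=\frac12\langle\Lambda t,t\rangle+W(t)$ and $T=\{t\mid|t|\le10\}$. Then $S$ is the epigraph of

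$$\Psi(u)=\max_{t\in T}\{\langle t,u\rangle-\psi(t)\}-\tfrac12|u|^2.$$

— First let $\alpha=\beta=\infty$, and suppose that $u^k+v\in\operatorname{int}T$. For $\xi=(u,h)$ the linearization of $f_t$ at $x^k$ equals $f_t(\xi)+\frac12|u-u^k|^2$. Thus

$$H^k(\xi)=\max\{h-\langle v,u\rangle-F(x^k),\ \Psi(u)+\tfrac12|u-u^k|^2-h\}.$$

The optimal $h$ makes the two terms equal. It remains to minimize, over $u$,

$$\max_{t\in T}\{\langle t-u^k-v,u\rangle-\psi(t)\}.$$

This is at least $-\psi(u^k+v)$, with equality exactly for $u=\nabla\psi(u^k+v)$. Hence $\xi^k$ is unique. It is admissible, since $f_t(\xi^k)\le H^k(\xi^k)\le H^k(x^k)=0$.

Moreover $F(\xi^k)-F(x^k)=H^k(\xi^k)$, which is negative unless $\xi^k=x^k$. As $F$ is linear, (2) gives $x^{k+1}=\xi^k$. Consequently

$$u^{k+1}=\nabla\psi(u^k+v),\qquad2F(x^{k+1})=F(x^k)+\Psi(u^{k+1})-\langle v,u^{k+1}\rangle+\tfrac12|u^{k+1}-u^k|^2.\tag{16}$$

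— Let $v=(I-\Lambda)z$, $(u^0+v,z)\in\mathcal B$ and $0<h^0-\Psi(u^0)<1$. These conditions describe a set of pairs $(v,x^0)$ of positive measure. By (16) the points $u^k+v$ obey (4), so they stay in $\operatorname{int}T$ and tend to $z$. Therefore $u^k\to\hat u=z-v=\nabla\psi(z)$. The second equation in (16) then gives $h^k\to\Psi(\hat u)$.

At the limit only $t=z$ is active. Its gradient is $(v,-1)=-\nabla F$, so the limit is stationary with multiplier $1$. Near $\hat u$ we have $\Psi=\psi^*-\frac12|\cdot|^2$. Thus $\nabla^2\Psi(\hat u)=\Lambda^{-1}-I$, which has the eigenvalue $\theta-1<0$. The limit is therefore not a local solution.

— All these sequences are uniformly bounded. Replace $\psi$ by $\rho^2\psi(\cdot/\rho)$, $T$ by $\rho T$, and $(u,h,v)$ by $(\rho u,\rho^2h,\rho v)$. For small $\rho$ we then have $f_t(x^k)\ge-\alpha$ for all $t$ and $|\xi^k-x^k|\le\beta$. So the given $\alpha$ and $\beta$ produce the same sequences.

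Finally, take for $\mathcal V\times\mathcal X$ a sufficiently small cube about a density point of our set of pairs $(v,x^0)$. q.e.d.

The examples have limitations. The step sizes are fixed before the function is constructed, and the sets of starting points are shown to have positive measure, not to be open. Nothing is proved here about step sizes drawn from a continuous distribution, about the gradient flow, or about dimensions below six.

We close with the relation to earlier work. Theorem 3 shows that, for nonconvex programs, stationarity in theorem 2 of [1] cannot be strengthened to local optimality, even if null sets of objectives and starting points are discarded.

Lee, Simchowitz, Jordan and Recht [2] proved almost sure avoidance of strict saddles for $C^2$ functions; weaker regularity is considered in [3]. Davis and Drusvyatskiy [6] proved it for damped proximal methods and almost every linear perturbation of a semialgebraic weakly convex function. Theorem 2 shows that continuity of the Hessian cannot be dropped from the first result, even after a random perturbation. Its proximal form shows that semialgebraicity cannot simply be dropped from the second, although generic nondegeneracy holds without it ([7] and theorem 1a). Iterations with added noise are treated in [8] and are not covered by our examples. The recent counterexamples [9], [10] concern subgradient methods at points of nondifferentiability.

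Exchanging expanding and contracting directions is an idea of Mañé and Bochi [11]. Lemma 3 is a digit construction of Besicovitch type, in the spirit of Sawyer [12].
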